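# A Short Proof of Asymptotic Normality for Distributed Clustering and Learning Over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a multi-task network can discover which neighbors share their objective by comparing estimates. Zhao and Sayed based their analysis of this test on a limit theorem: for small constant step-sizes, the normalized errors of the diffusion strategy are asymptotically jointly Gaussian. In this work we give a short, self-contained proof of that theorem under its original assumptions. One step of the full network recursion is a contraction in a weighted Euclidean norm, so a classical characteristic-function argument can be applied to the network error itself. The proof needs no auxiliary process, Jordan decomposition, fourth-order stability result, or central limit theorem. We also examine what follows for the error probabilities of the clustering test.

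## I. Introduction

Diffusion strategies with constant step-sizes let a network keep learning from streaming data, at the price of persistent fluctuations in its estimates [2]. Chen and Sayed [3] obtained a Gaussian limit for these fluctuations at each agent of a connected network. Zhao and Sayed [1, Theorem 3] obtained the joint limit for several groups of agents with different objectives, and used it to study their clustering rule. Their theorem allows nonsymmetric combination weights, unequal step-sizes, and state-dependent noise that is correlated across agents. Only one cost in each group has to be strongly convex.

The proof in [1] first approximates the error by a linear long-term model. It then uses a Jordan decomposition to approximate that model by a recursion for the group centroids. A weak convergence theorem of Kushner and Yin [4] is applied to the centroids, and the limit is carried back through both approximations. Second- and fourth-order stability, the accuracy of the long-term model, and the steady-state mean-square deviation are imported from [2].

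Later results address different settings. Chen, Mou, and Maguluri [5] apply characteristic functions to the stationary law of a single recursion with i.i.d. additive noise; in general dimension they identify the limit under a uniqueness hypothesis. The works [6]–[8] obtain Wasserstein rates, which we do not pursue, through Stein's method or auxiliary linear recursions. Their mean update tends to the identity as the step-size vanishes. A diffusion update tends to the combination matrix instead, so a reduction to the centroids would still be needed. For networks, Versini, Mangold, and Dieuleveut [9] expand the stationary bias and covariance. Li, Lei, and Wu [10] study the distribution of local errors for symmetric weights and independent data, using the Berry–Esseen theorem and, for nonlinear costs, a coupled linear recursion.

In this article we work with the original recursion throughout. A single contraction inequality (Lemma 1) bounds the mean-square error, bounds the covariance of a reference Gaussian law, and damps the difference between the two characteristic functions. We never estimate the disagreement among agents, because the block structure of the limit can be read from a matrix equation. The outside results used are the Perron–Frobenius theorem, Lévy's continuity theorem and, for the coupled form of the conclusion, the theorems of Skorokhod and Slutsky.

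Several ingredients are known. Comparing characteristic functions one step at a time, with an error proportional to the size of the argument, is the method of Fabian [11] for decreasing step-sizes; see also [12]. The resulting distance is a local version of the Fourier metrics of [13]. A reference Gaussian defined by a discrete covariance recursion appears in [7]. Contraction arguments for diffusion appear in [14], [15], and Perron-weighted norms are standard for Markov chains. Our contribution is to make Fabian's comparison work on the whole network under the assumptions of [1], which removes both reductions and the results that support them.

*Notation:* Random quantities are in boldface, $\|\cdot\|$ is the Euclidean or spectral norm, $\otimes$ is the Kronecker product, $\mathbb 1_n$ is the all-ones vector, and $j=\sqrt{-1}$. The letter $C$ denotes a finite constant that depends only on the model and may change between occurrences. It never depends on the step-size $\mu$, the time $i$, or the Fourier variable $t$. A constant $C_L$ may also depend on $L$.

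## II. Problem Formulation

Consider $N$ agents on a graph. Agent $k$ has a neighborhood $\mathcal N_k$, which contains $k$, and a cost $J_k:\mathbb R^M\to\mathbb R$ with a unique minimizer $w_k^o$.

**Definition 1 (Clusters and groups).** A cluster is the set of all agents with a given minimizer. The groups $\mathcal G_1,\dots,\mathcal G_G$ partition the agents into connected sets, each contained in one cluster. Agents of the same group are numbered consecutively.

Each agent runs the adapt-then-combine recursion

$$
\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu_k\big[\nabla J_k(\boldsymbol w_{k,i-1})+\boldsymbol s_{k,i}\big],\qquad
\boldsymbol w_{k,i}=\sum_{\ell=1}^N a_{\ell k}\boldsymbol\psi_{\ell,i}
\tag{1}
$$

for $i\ge0$, where $\boldsymbol s_{k,i}$ is the gradient noise. For $k\in\mathcal G_m$, the weights satisfy

$$
a_{\ell k}>0\ \text{ if }\ell\in\mathcal N_k\cap\mathcal G_m,\qquad a_{\ell k}=0\ \text{ otherwise},\qquad \sum_\ell a_{\ell k}=1.
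\tag{2}
$$

The initial iterates may be any square-integrable vectors; in [1] they are zero. Write $\mu=\max_k\mu_k$ and $\mu_k=\mu\tau_k$. The ratios $\tau_k\in(0,1]$ stay fixed as $\mu\to0$, so that the limiting covariance is independent of $\mu$, as in [1].

Neighbors $k$ and $\ell$ from different groups decide that they belong to the same cluster when

$$
\|\boldsymbol w_{k,i}-\boldsymbol w_{\ell,i}\|^2<\theta
\tag{3}
$$

for a threshold $\theta>0$. In [1] these decisions drive a second recursion, which has no effect on (1).

## III. Models and Assumptions

Stack the iterates, minimizers, and noise vectors into $\boldsymbol w_i$, $w^o$, and $\boldsymbol s_i$ in $\mathbb R^{NM}$, and let $\widetilde{\boldsymbol w}_i=w^o-\boldsymbol w_i$. For $w=\mathrm{col}\{w_k\}$, put $\nabla^2J(w)=\mathrm{diag}\{\nabla^2J_k(w_k)\}$. The iterates are adapted to a filtration $\{\mathbb F_i\}$, and $\mathbb E_{i-1}$ denotes expectation given $\mathbb F_{i-1}$. The following conditions are those of [1].

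**Assumption 1 (Cost functions).** Each $J_k$ is strictly convex and twice differentiable, with

$$
\lambda_{k,L}I_M\le\nabla^2J_k(\cdot)\le\lambda_{k,U}I_M,\qquad 0\le\lambda_{k,L}\le\lambda_{k,U}<\infty.
\tag{4}
$$

Every group contains an agent with $\lambda_{k,L}>0$. For all $w,w'\in\mathbb R^{NM}$,

$$
\|\nabla^2J(w)-\nabla^2J(w')\|\le\kappa_H\|w-w'\|.
\tag{5}
$$

**Assumption 2 (Gradient noise).** The noise satisfies

$$
\mathbb E_{i-1}\boldsymbol s_i=0,\qquad
\mathbb E_{i-1}\|\boldsymbol s_i\|^4\le\alpha^2\|\widetilde{\boldsymbol w}_{i-1}\|^4+\sigma_s^4.
\tag{6}
$$

Its conditional covariance is $\mathbb E_{i-1}\boldsymbol s_i\boldsymbol s_i^{\mathsf T}=\mathcal R_{s,i}(\boldsymbol w_{i-1})$. For some $0<\gamma_s\le4$ and some matrix $\mathcal R_s>0$,

$$
\|\mathcal R_{s,i}(\boldsymbol w_{i-1})-\mathcal R_{s,i}(w^o)\|\le\kappa_s\|\widetilde{\boldsymbol w}_{i-1}\|^{\gamma_s},\qquad
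\epsilon_i\triangleq\|\mathcal R_{s,i}(w^o)-\mathcal R_s\|\to0.
\tag{7}
$$

## IV. Main Results

By (2), the matrix $A=[a_{\ell k}]$ is block diagonal, with one primitive left-stochastic block $A_m$ for each group. The Perron–Frobenius theorem [16] gives a vector $p_m^g$, with positive entries summing to one, such that $A_mp_m^g=p_m^g$ and $A_m^n\to p_m^g\mathbb 1_{|\mathcal G_m|}^{\mathsf T}$. Let $p=\mathrm{col}\{p_m^g\}$ have entries $p_k$, and define

$$
\mathcal A=A\otimes I_M,\qquad
\mathcal P=\mathrm{diag}\{p_m^g\}\otimes I_M,\qquad
\mathcal E=\mathrm{diag}\{\mathbb 1_{|\mathcal G_m|}\}\otimes I_M.
$$

Then

$$
\mathcal A\mathcal P=\mathcal P,\qquad \mathcal E^{\mathsf T}\mathcal P=I,\qquad \mathcal A^n\to\mathcal P\mathcal E^{\mathsf T}.
\tag{8}
$$

With $\mathcal T=\mathrm{diag}\{\tau_k\}\otimes I_M$ and $\mathcal H=\nabla^2J(w^o)$, set

$$
\bar{\mathcal H}=\mathcal P^{\mathsf T}\mathcal T\mathcal H\mathcal E
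=\mathrm{diag}\Big\{\sum_{k\in\mathcal G_m}p_k\tau_k\nabla^2J_k(w_k^o)\Big\},\qquad
\bar{\mathcal R}=\mathcal P^{\mathsf T}\mathcal T\mathcal R_s\mathcal T\mathcal P.
\tag{9}
$$

Both matrices are positive definite. Hence the relations

$$
\bar{\mathcal H}\Phi+\Phi\bar{\mathcal H}=\bar{\mathcal R},\qquad \Pi=\mathcal E\Phi\mathcal E^{\mathsf T}
\tag{10}
$$

determine $\Phi$ and $\Pi$ uniquely, and $\Phi>0$. These are the matrices $\Phi$ and $\Pi$ of [1].

Theorem 1 below shows that the normalized error

$$
\boldsymbol x_i\triangleq\widetilde{\boldsymbol w}_i/\sqrt\mu
$$

converges in distribution to $\boldsymbol\zeta\sim\mathbb N(0,\Pi)$ when $i\to\infty$ and then $\mu\to0$. This is Theorem 3 of [1].

One point in that statement needs care. Convergence in distribution is expressed in [1] through $\mathbb E|f(\boldsymbol x_i)-f(\boldsymbol\zeta)|$, which depends on a joint law that is left unspecified. We prove the usual form, with $|\mathbb Ef(\boldsymbol x_i)-\mathbb Ef(\boldsymbol\zeta)|$, and also the printed form under suitable couplings. The Gaussian vector must be allowed to vary with $i$: Appendix B shows that the printed formula can fail for every fixed choice of $\boldsymbol\zeta$.

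## V. Mean-Square-Error Analysis

### A. Network Error Recursion

Let $\boldsymbol{\mathcal H}_{i-1}=\int_0^1\nabla^2J(w^o-u\widetilde{\boldsymbol w}_{i-1})\,du$. The stacked gradient at $\boldsymbol w_{i-1}$ equals $-\boldsymbol{\mathcal H}_{i-1}\widetilde{\boldsymbol w}_{i-1}$. Also $\mathcal A^{\mathsf T}w^o=w^o$, since each group has a common minimizer. Therefore (1) becomes

$$
\boldsymbol x_i=\boldsymbol{\mathcal B}_{i-1}\boldsymbol x_{i-1}+\sqrt\mu\,\boldsymbol v_i,\qquad
\boldsymbol{\mathcal B}_{i-1}=\mathcal A^{\mathsf T}(I-\mu\mathcal T\boldsymbol{\mathcal H}_{i-1}),\qquad
\boldsymbol v_i=\mathcal A^{\mathsf T}\mathcal T\boldsymbol s_i.
\tag{11}
$$

We also use the constant matrices

$$
\mathcal B=\mathcal A^{\mathsf T}(I-\mu\mathcal T\mathcal H),\qquad
\mathcal V=\mathcal A^{\mathsf T}\mathcal T\mathcal R_s\mathcal T\mathcal A,
$$

and the following pair of dual norms on vectors with $N$ blocks of size $M$:

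$$
\|x\|_p^2=\sum_kp_k\|x_k\|^2,\qquad \|t\|_*^2=\sum_kp_k^{-1}\|t_k\|^2.
\tag{12}
$$

Both are equivalent to the Euclidean norm, with constants independent of $\mu$. From now on, $\mu\le1$ and $\mu\lambda_{k,U}\le1$ for all $k$.

**Lemma 1 (Contraction).** There is $c\in(0,1/4]$, independent of $\mu$, such that

$$
\|\mathcal A^{\mathsf T}(I-\mu\mathcal T\mathcal K)x\|_p\le(1-c\mu)\|x\|_p
\tag{13}
$$

for all $x$ and all symmetric $\mathcal K=\mathrm{diag}\{K_k\}$ with $\lambda_{k,L}I_M\le K_k\le\lambda_{k,U}I_M$.

*Proof.* Put $y=(I-\mu\mathcal T\mathcal K)x$, $z=\mathcal A^{\mathsf T}y$, and $b_k=\tau_k\lambda_{k,L}$. We have $\|y_k\|\le(1-\mu b_k)\|x_k\|$, and $z_k$ is the mean of the $y_\ell$ under the weights $a_{\ell k}$. Thus

$$
\|x_k\|^2\ge(1+\mu b_k)\|y_k\|^2,\qquad
\sum_\ell a_{\ell k}\|y_\ell\|^2=\|z_k\|^2+\sum_\ell a_{\ell k}\|y_\ell-z_k\|^2.
$$

Multiply both relations by $p_k$ and sum over $k$. Since $Ap=p$ and $\mu\le1$, this gives

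$$
\|x\|_p^2\ge\|z\|_p^2+\mu\,q(y),\qquad
q(y)\triangleq\sum_{k,\ell}p_ka_{\ell k}\|y_\ell-z_k\|^2+\sum_kp_kb_k\|y_k\|^2.
\tag{14}
$$

The quadratic form $q$ depends on neither $\mu$ nor $\mathcal K$. Suppose $q(y)=0$. Because $a_{kk}>0$, the first sum gives $y_\ell=z_k=y_k$ for neighbors in the same group, so $y$ is constant on each group. The second sum forces each of these constants to be zero.

Hence $q$ is positive definite, and $q(y)\ge4c\|\mathcal A^{\mathsf T}y\|_p^2$ for some $c\in(0,1/4]$. Now (14) yields $\|z\|_p\le(1+4c\mu)^{-1/2}\|x\|_p\le(1-c\mu)\|x\|_p$. ∎

By (4), the lemma applies to $\boldsymbol{\mathcal B}_{i-1}$ and to $\mathcal B$. By duality,

$$
\|\mathcal B^{\mathsf T}t\|_*\le(1-c\mu)\|t\|_*.
\tag{15}
$$

### B. Mean-Square Stability

For sequences of nonnegative real numbers, summing a geometric series shows that

$$
u_i\le(1-c\mu)u_{i-1}+\mu\beta_i\ \text{ for all }i\ge0
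\quad\Longrightarrow\quad
\limsup_{i\to\infty}u_i\le c^{-1}\limsup_{i\to\infty}\beta_i.
\tag{16}
$$

**Lemma 2 (Stability).** For sufficiently small $\mu$, each $\mathbb E\|\boldsymbol x_i\|^2$ is finite and $\limsup_{i}\mathbb E\|\boldsymbol x_i\|^2\le C$.

*Proof.* By (6) and Jensen's inequality, $\mathbb E_{i-1}\boldsymbol v_i=0$ and $\mathbb E_{i-1}\|\boldsymbol v_i\|_p^2\le C(1+\mu\|\boldsymbol x_{i-1}\|_p^2)$. So (11) and Lemma 1 give

$$
\mathbb E\|\boldsymbol x_i\|_p^2\le\big[(1-c\mu)^2+C\mu^2\big]\,\mathbb E\|\boldsymbol x_{i-1}\|_p^2+C\mu.
$$

For small $\mu$ the bracket is at most $1-c\mu$, and (16) applies. ∎

### C. Reference Covariance

Let $\Sigma_\mu=\mu\sum_{n\ge0}\mathcal B^n\mathcal V(\mathcal B^{\mathsf T})^n$. Lemma 1 gives $\|\mathcal B^n\|\le C(1-c\mu)^n$. Hence the series converges, $\|\Sigma_\mu\|\le C$, and $\Sigma_\mu$ is a positive semi-definite solution of

$$
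\Sigma_\mu=\mathcal B\Sigma_\mu\mathcal B^{\mathsf T}+\mu\mathcal V.
\tag{17}
$$

**Lemma 3 (Limit of the covariance).** $\Sigma_\mu\to\Pi$ as $\mu\to0$.

*Proof.* Since $\Sigma_\mu$ is bounded, it suffices to show that every limit point $\Sigma$ equals $\Pi$. Passing to the limit in (17) gives $\Sigma=\mathcal A^{\mathsf T}\Sigma\mathcal A$. Iterating this identity and using (8) gives $\Sigma=\mathcal EX\mathcal E^{\mathsf T}$, where $X=\mathcal P^{\mathsf T}\Sigma\mathcal P$.

Next multiply (17) by $\mathcal P^{\mathsf T}$ on the left and by $\mathcal P$ on the right. Since $\mathcal P^{\mathsf T}\mathcal B=\mathcal P^{\mathsf T}-\mu\mathcal P^{\mathsf T}\mathcal T\mathcal H$, the term $\mathcal P^{\mathsf T}\Sigma_\mu\mathcal P$ cancels. Division by $\mu$ leaves

$$
\mathcal P^{\mathsf T}\mathcal T\mathcal H\Sigma_\mu\mathcal P+\mathcal P^{\mathsf T}\Sigma_\mu\mathcal H\mathcal T\mathcal P=\bar{\mathcal R}+O(\mu).
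$$

As $\Sigma\mathcal P=\mathcal EX$, the limit of this equation is $\bar{\mathcal H}X+X\bar{\mathcal H}=\bar{\mathcal R}$. Therefore $X=\Phi$ and $\Sigma=\Pi$. ∎

## VI. Error Probability Analysis for Clustering

### A. Asymptotic Distribution of the Errors

Define

$$
\varphi_i(t)=\mathbb E\,e^{jt^{\mathsf T}\boldsymbol x_i},\qquad
g(t)=e^{-\mu t^{\mathsf T}\mathcal Vt/2},\qquad
\gamma=\min\{1,\gamma_s\}.
$$

The next lemma is a Taylor expansion of one step of (11).

**Lemma 4 (One-step estimate).** For $L>0$ and $\|t\|_*\le L$,

$$
|\varphi_i(t)-g(t)\varphi_{i-1}(\mathcal B^{\mathsf T}t)|\le C_L\,\mu\,\|t\|_*\,\delta_i,\qquad
\delta_i\triangleq\epsilon_i+\mu^{\gamma/2}\big(1+\mathbb E\|\boldsymbol x_{i-1}\|^2\big).
\tag{18}
$$

*Proof.* See Appendix A. ∎

We use three textbook facts about random vectors [17].

- *Lévy:* pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution.
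- *Skorokhod:* weakly convergent laws can be realized by almost surely convergent vectors.
- *Slutsky:* adding a term that tends to zero in probability does not change a limit in distribution.

**Theorem 1 (Asymptotic normality).** Let Assumptions 1 and 2 hold, and let $\boldsymbol\zeta=\mathcal E\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathbb N(0,\Phi)$, so that $\boldsymbol\zeta\sim\mathbb N(0,\Pi)$. For every bounded continuous $f:\mathbb R^{NM}\to\mathbb R$,

$$
\lim_{\mu\to0}\limsup_{i\to\infty}\big|\mathbb Ef(\widetilde{\boldsymbol w}_i/\sqrt\mu)-\mathbb Ef(\boldsymbol\zeta)\big|=0.
\tag{19}
$$

Moreover, for each $\mu$ and $i$ one can couple $\widetilde{\boldsymbol w}_i$ with a copy $\boldsymbol\zeta_i$ of $\boldsymbol\zeta$ so that, for every such $f$,

$$
\lim_{\mu\to0}\limsup_{i\to\infty}\mathbb E\big|f(\widetilde{\boldsymbol w}_i/\sqrt\mu)-f(\boldsymbol\zeta_i)\big|=0.
\tag{20}
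$$

*Proof.* By (17), the characteristic function $\chi(t)=e^{-t^{\mathsf T}\Sigma_\mu t/2}$ satisfies exactly

$$
\chi(t)=g(t)\chi(\mathcal B^{\mathsf T}t).
\tag{21}
$$

Fix $L$, and let $d_i$ be the smallest number such that

$$
|\varphi_i(t)-\chi(t)|\le d_i\|t\|_*\qquad\text{whenever }\|t\|_*\le L.
$$

It is finite because both laws have a finite first moment. By (15), $\mathcal B^{\mathsf T}$ maps this ball into itself and shrinks the norm by the factor $1-c\mu$. Since $0<g\le1$, relations (18) and (21) give

$$
d_i\le(1-c\mu)d_{i-1}+C_L\,\mu\,\delta_i.
$$

By (16), (7), and Lemma 2, $\limsup_id_i\le C_L\mu^{\gamma/2}$. Together with Lemma 3, this proves that for every $L$,

$$
\lim_{\mu\to0}\limsup_{i\to\infty}\sup_{\|t\|_*\le L}\big|\varphi_i(t)-e^{-t^{\mathsf T}\Pi t/2}\big|=0.
\tag{22}
$$

Suppose (19) fails for some $f$. For each $n$, we can use (22) with $L=n$ to choose first a step-size $\mu^{(n)}<1/n$ and then a time $i_n$ with two properties: the supremum in (22) is below $1/n$, and the difference in (19) exceeds a fixed positive number. By Lévy's theorem, $\boldsymbol x_{i_n}$ converges in distribution to $\boldsymbol\zeta$ along this sequence. This is a contradiction.

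For (20), choose couplings that bring $\mathbb E\min\{1,\|\boldsymbol x_i-\boldsymbol\zeta_i\|\}$ within $\mu$ of its infimum over all couplings. If (20) fails, select a sequence in the same way. Along it the infimum tends to zero by Skorokhod's theorem, so $\boldsymbol x_{i_n}-\boldsymbol\zeta_{i_n}\to0$ in probability. By Slutsky's theorem, $(\boldsymbol x_{i_n},\boldsymbol\zeta_{i_n})$ converges in distribution to $(\boldsymbol\zeta,\boldsymbol\zeta)$. Thus $\mathbb E|f(\boldsymbol x_{i_n})-f(\boldsymbol\zeta_{i_n})|\to0$, again a contradiction. ∎

### B. Error Probabilities

We now turn to the test (3); nothing in this subsection is needed for Theorem 1. A Type-I error separates two agents with equal minimizers, and in that case we put $\rho=\sqrt\theta$. A Type-II error joins two agents with different minimizers. In that case we assume $\theta<\|w_k^o-w_\ell^o\|^2$, as in [1], and put $\rho=\|w_k^o-w_\ell^o\|-\sqrt\theta$. Either error forces $\|\widetilde{\boldsymbol w}_{k,i}-\widetilde{\boldsymbol w}_{\ell,i}\|\ge\rho$. Hence

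$$
\mathbb P[\text{error at time }i]\le\mathbb P\big[\|\boldsymbol x_i\|^2\ge\rho^2/(2\mu)\big].
\tag{23}
$$

By Lemma 2 and Markov's inequality, the limit superior of both error probabilities is $O(\mu)$.

The exponential rates in [1] are computed after replacing $\boldsymbol x_i$ by $\boldsymbol\zeta$. Since $\mathbb E\exp(\|\boldsymbol\zeta\|^2/(4\|\Pi\|))\le2^{NM/2}$, that replacement bounds the right side of (23) by

$$
2^{NM/2}\exp\big(-\rho^2/(8\mu\|\Pi\|)\big).
$$

This recovers exponential decay of both errors in the Gaussian model. Convergence in distribution does not transfer such a bound to the actual iterates. Indeed, Appendix B gives a model satisfying Assumptions 1 and 2 whose Type-I error probability is at least a constant times $\mu^5$. Under a tail condition on the noise, Lemma 1 does give exponential decay for the iterates themselves.

**Theorem 2 (Exponential decay).** In addition to Assumptions 1 and 2, suppose that $\boldsymbol w_{-1}$ is deterministic and that, for some $\sigma>0$,

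$$
\mathbb E_{i-1}e^{t^{\mathsf T}\boldsymbol s_i}\le e^{\sigma^2\|t\|^2/2}\qquad\text{for all }t\text{ and }i.
\tag{24}
$$

Then there is $c_1>0$ such that, for small $\mu$ and both types of error,

$$
\limsup_{i\to\infty}\mathbb P[\text{error at time }i]\le Ce^{-c_1/\mu}.
$$

*Proof.* See Appendix C. ∎

## VII. Conclusions

We proved the asymptotic normality theorem of Zhao and Sayed directly from the network recursion. The combination step reduces the weighted norm unless the agents of each group agree. When they do agree, the strongly convex agent of the group reduces it. The resulting contraction, a one-step Taylor expansion, and the limit of a matrix equation give the Gaussian law. The same contraction gives exponentially small clustering errors when the gradient noise is sub-Gaussian.

## Appendix A: Proof of Lemma 4

Put

$$
\boldsymbol r=\|\widetilde{\boldsymbol w}_{i-1}\|=\sqrt\mu\,\|\boldsymbol x_{i-1}\|,\qquad
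\boldsymbol u=\sqrt\mu\,t^{\mathsf T}\boldsymbol v_i,\qquad
\boldsymbol h=\mathbb E_{i-1}e^{j\boldsymbol u}.
$$

By (11), $\varphi_i(t)=\mathbb E[\boldsymbol h\exp(jt^{\mathsf T}\boldsymbol{\mathcal B}_{i-1}\boldsymbol x_{i-1})]$. Since $|e^{ja}-e^{jb}|\le|a-b|$, the left side of (18) is at most

$$
\mathbb E\big|t^{\mathsf T}(\boldsymbol{\mathcal B}_{i-1}-\mathcal B)\boldsymbol x_{i-1}\big|+\mathbb E|\boldsymbol h-g(t)|.
\tag{25}
$$

By (5), $\|\boldsymbol{\mathcal B}_{i-1}-\mathcal B\|\le C\mu\boldsymbol r$. So the first term is at most $C\mu^{3/2}\|t\|_*\mathbb E\|\boldsymbol x_{i-1}\|^2\le C\mu\|t\|_*\delta_i$.

For the second term, recall that $\mathbb E_{i-1}\boldsymbol u=0$. On the event $\{\boldsymbol r\le1\}$, which belongs to $\mathbb F_{i-1}$, condition (6) gives $\mathbb E_{i-1}\|\boldsymbol s_i\|^3\le C$. Taylor's formula and (7) then give

$$
\begin{aligned}
\big|\boldsymbol h-1+\tfrac12\mathbb E_{i-1}\boldsymbol u^2\big|&\le\mathbb E_{i-1}|\boldsymbol u|^3\le C\mu^{3/2}\|t\|_*^3,\\
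\big|\mathbb E_{i-1}\boldsymbol u^2-\mu t^{\mathsf T}\mathcal Vt\big|&\le C\mu\|t\|_*^2(\epsilon_i+\boldsymbol r^\gamma),\\
\big|g(t)-1+\tfrac12\mu t^{\mathsf T}\mathcal Vt\big|&\le C\mu^2\|t\|_*^4.
\end{aligned}
$$

On $\{\boldsymbol r>1\}$, condition (6) gives $\mathbb E_{i-1}\|\boldsymbol s_i\|^2\le C\boldsymbol r^2$, and a first-order expansion suffices:

$$
|\boldsymbol h-1|+|1-g(t)|\le\tfrac12\mathbb E_{i-1}\boldsymbol u^2+\tfrac12\mu t^{\mathsf T}\mathcal Vt\le C\mu\|t\|_*^2\,\boldsymbol r^2.
$$

Since $\|t\|_*\le L$, in both cases

$$
|\boldsymbol h-g(t)|\le C_L\,\mu\,\|t\|_*\big(\epsilon_i+\sqrt\mu+\boldsymbol r^\gamma+\boldsymbol r^2\big).
$$

Each of $\sqrt\mu$, $\boldsymbol r^\gamma$, and $\boldsymbol r^2$ is at most $\mu^{\gamma/2}(1+\|\boldsymbol x_{i-1}\|^2)$. Taking expectations and substituting into (25) proves (18). ∎

## Appendix B: Two Counterexamples

Take three mutually adjacent agents, each forming its own group, with $M=1$, $\mu_k=\mu$, and zero initial iterates. Let $J_k(w)=\frac12(w-w_k^o)^2$ with $w^o=(0,0,1)^{\mathsf T}$. Let the noise be i.i.d. over agents and time, with zero mean, positive variance, and finite fourth moment. Assumptions 1 and 2 hold, and $\boldsymbol x_i=(1-\mu)\boldsymbol x_{i-1}+\sqrt\mu\,\boldsymbol s_i$.

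*1) The Gaussian vector in (20) must vary with $i$.* Take standard Gaussian noise and $f(x)=\sin x_1$. As $i\to\infty$, the pair $(\boldsymbol x_i,\boldsymbol x_{2i})$ converges in distribution to two independent $\mathbb N(0,I/(2-\mu))$ vectors. So $\lim_{\mu\to0}\lim_{i\to\infty}\mathbb E|f(\boldsymbol x_i)-f(\boldsymbol x_{2i})|>0$. If (20) held with one vector $\boldsymbol\zeta$ for all $i$, even one depending on $\mu$, the triangle inequality would make this limit zero.

*2) Exponential decay needs a tail condition.* Take symmetric noise with $\mathbb P[|\boldsymbol s_{k,i}|>a]=a^{-5}$ for $a\ge1$. We can write $\boldsymbol w_{2,i}-\boldsymbol w_{1,i}=\boldsymbol y+\mu\boldsymbol s_{1,i}$, where $\boldsymbol y$ is independent of $\boldsymbol s_{1,i}$. Since $\max\{|y+a|,|y-a|\}\ge|a|$, symmetry gives

$$
\mathbb P\big[|\boldsymbol w_{2,i}-\boldsymbol w_{1,i}|^2>\theta\big]\ge\tfrac12\mathbb P\big[\mu|\boldsymbol s_{1,i}|>\sqrt\theta\big]=\tfrac12\theta^{-5/2}\mu^5
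$$

for all $i\ge0$ and $\mu\le\sqrt\theta$.

## Appendix C: Proof of Theorem 2

We linearize the squared norm by a Gaussian average, a standard device used for example in [18]. If $\boldsymbol\nu\sim\mathbb N(0,I_{NM})$ and $0\le\beta<1$, then

$$
\mathbb E_{\boldsymbol\nu}\exp\big(b^{\mathsf T}\boldsymbol\nu+\tfrac\beta2\|\boldsymbol\nu\|^2\big)
=(1-\beta)^{-NM/2}\exp\frac{\|b\|^2}{2(1-\beta)}.
\tag{26}
$$

Let $D=\mathrm{diag}\{\sqrt{p_k}\}\otimes I_M$, so that $\|x\|_p=\|Dx\|$. By (24), there is $K>0$ with $\mathbb E_{i-1}\exp(b^{\mathsf T}D\boldsymbol v_i)\le\exp(K\|b\|^2/2)$ for all $b$. Put $\eta=c/K$.

Apply (26) with $\beta=0$ and exchange the expectations. Then apply (26) with $\beta=c\mu$, followed by Lemma 1:

$$
\begin{aligned}
\mathbb E_{i-1}e^{\eta\|\boldsymbol x_i\|_p^2/2}
&\le\mathbb E_{\boldsymbol\nu}\exp\big(\sqrt\eta\,\boldsymbol\nu^{\mathsf T}D\boldsymbol{\mathcal B}_{i-1}\boldsymbol x_{i-1}+\tfrac{c\mu}2\|\boldsymbol\nu\|^2\big)\\
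&\le(1-c\mu)^{-NM/2}\,e^{(1-c\mu)\eta\|\boldsymbol x_{i-1}\|_p^2/2}.
\end{aligned}
$$

By Jensen's inequality, $u_i=\log\mathbb E\,e^{\eta\|\boldsymbol x_i\|_p^2/2}$ satisfies $u_i\le(1-c\mu)u_{i-1}+C\mu$. So $\limsup_iu_i\le C$ by (16). Markov's inequality in (23) now proves the claim, with $c_1=\eta\rho^2\min_kp_k/4$. ∎

## References

[1] X. Zhao and A. H. Sayed, "Distributed clustering and learning over networks," arXiv:1409.6111, 2014.

[2] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, no. 4–5, pp. 311–801, 2014.

[3] J. Chen and A. H. Sayed, "On the probability distribution of distributed optimization strategies," in *Proc. IEEE GlobalSIP*, 2013, pp. 555–558.

[4] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[5] Z. Chen, S. Mou, and S. T. Maguluri, "Stationary behavior of constant stepsize SGD type algorithms: An asymptotic characterization," arXiv:2111.06328, 2021.

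[6] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, and S. T. Maguluri, "Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds," arXiv:2602.13960, 2026.

[7] S. U. Haque, Z. Wang, Z. Zhang, and S. T. Maguluri, "How accurately can a Gaussian approximate stochastic approximation iterates?" arXiv:2602.13906, 2026.

[8] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[9] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[10] X. Li, Q. Lei, and W. B. Wu, "Beyond Gaussian calibration: Local inference in decentralized SGD," arXiv:2611.28370, 2026.

[11] V. Fabian, "On asymptotic normality in stochastic approximation," *Ann. Math. Statist.*, vol. 39, no. 4, pp. 1327–1332, 1968.

[12] H. Renlund, "Limit theorems for stochastic approximation algorithms," arXiv:1102.4741, 2011.

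[13] E. Gabetta, G. Toscani, and B. Wennberg, "Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation," *J. Stat. Phys.*, vol. 81, pp. 901–934, 1995.

[14] J. Chen and A. H. Sayed, "Distributed Pareto optimization via diffusion strategies," arXiv:1208.2503, 2012.

[15] E. G. Larsson and N. Michelusi, "Unified analysis of decentralized gradient descent: A contraction mapping framework," arXiv:2503.14353, 2025.

[16] R. A. Horn and C. R. Johnson, *Matrix Analysis*. Cambridge Univ. Press, 1985.

[17] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

[18] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, vol. 17, no. 52, 2012.
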